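# On the Pinsker bound of density estimation in large dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Ding, Zhang and Lin found the exact minimax risk of inner product kernel regression on $\mathbb S^d$ with $n\sim\alpha d^\gamma$ observations, and proposed density estimation as a further problem. We show how far their constant extends to it, for kernels whose Taylor coefficients are positive and mildly regular. For every source exponent $s<1$ there are intervals of $\gamma$ on which nonnegativity strictly lowers the constant, by a factor that is unbounded as the radius of the class grows. The correct constant is the value of an extremal problem for nonnegative entire functions. For $s<1/2$ it jumps inside a plateau of the rate, and linear estimators cease to be asymptotically minimax. We determine the exact risk for every $\gamma$ when $s>1/2$, for all but at most two values of $\gamma$ when $s\ge1/3$, and outside finitely many explicit intervals otherwise. The same results hold for Gaussian regression over the same class.

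## 1 Introduction

Pinsker [2] computed the asymptotic minimax risk over an ellipsoid in the Gaussian sequence model, and showed that a linear filter attains it. The same constant governs density estimation [3] and regression [4] on an interval. A density must be nonnegative, but this information is asymptotically useless there, because the least favourable perturbations of the uniform density are uniformly small.

Lu, Ding, Zhang and Lin [1] proved a large-dimensional version for regression on $\mathbb S^d$. They take $n\sim\alpha d^\gamma$ and a ball of radius $\sqrt R$ in the interpolation space $[\mathcal H]^s$ of a kernel $\sum_ja_j(x\cdot x')^j$. On the $k$-th *plateau* $ks+k-1<\gamma<ks+k$, their minimax risk is asymptotic to

$$Rb_k\,d^{-ks},\qquad b_j:=(a_j\,j!)^s .$$

Their final section suggests studying density estimation, and the classical results lead one to expect the same constant.

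We show that this expectation fails whenever $ks<1$. For the kernels of Assumption 2 and $2ks+k-1<\gamma<ks+k$, the constant $Rb_k$ must be replaced by the strictly smaller number

$$\max\Big\{c_1^2:\ 1+\sum_{m\ge1}c_mu^m\ge0\ \text{ for all }u\in\mathbb R,\quad\sum_{m\ge1}\frac{m!\,c_m^2}{b_{km}}\le R\Big\}.$$

It grows like $\sqrt R$ instead of $R$. The reason is that a typical harmonic of degree $k$ and norm $d^{-ks/2}$ takes values of order $-d^{(1-ks)/2}$. Restoring nonnegativity requires components of degrees $2k,3k,\dots$. These are negligible in $L^2$, but they use a fixed share of the budget $R$. The main task is to prove that no cheaper repair exists.

### 1.1 Related works

**Large-dimensional kernel methods.** The polynomial scaling $n\asymp d^\gamma$ was analysed in [7]. Minimax rates and their plateaus are studied in [8, 9] for spherical kernels and in [10] for product kernels. The closest work is [1], from which we take the setting and the linear filter. These papers concern regression without a sign constraint. We know of no earlier exact constant for densities in this regime.

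**Positivity and linear estimators.** On a fixed manifold, the supremum of a random eigenfunction is too small to affect minimax lower bounds for densities; see, for example, [6]. Over orthosymmetric, quadratically convex sets in the sequence model, linear estimators lose at most a factor $1.25$ [5]. Intersecting an ellipsoid with the cone of nonnegative functions destroys this structure, and Corollary 3.2 shows that the loss can be arbitrarily large.

**Zeros of partition functions.** Our upper bound rests on the nonvanishing of $\int e^F$ for complex polynomials $F$ on a sphere. Barvinok [11, 12] proved results of this kind on product spaces under local conditions on the interactions. Bencs, Huang, Lee, Liu and Regts [13] treat random mean-field Hamiltonians. We need a statement for every polynomial of small supremum norm, and prove it by a maximum principle (Lemma 4.2).

**Other tools.** The normal approximation in Lemma A.1 follows an idea of Meckes [14]. The nonlinear step of our estimator is atomic norm soft thresholding [15]. The lower bounds use the van Trees inequality [16] and an information argument as in [17].

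### 1.2 Notations

Integrals over spheres refer to the uniform probability measure. We write $\|\cdot\|_p$ for the $L^p$ norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$. The dot product is bilinear, also for complex vectors. Unless stated otherwise, limits are taken as $d\to\infty$ with all other parameters fixed, and constants $C$ do not depend on $d$. We write $A\sim B$ if $A/B\to1$, and $A\asymp B$ if both ratios are bounded.

## 2 Problem setting

We observe independent points $x_1,\dots,x_n\in\mathbb S^d\subset\mathbb R^{d+1}$ with density $f$ relative to the uniform measure.

**Assumption 1.** $n\sim\alpha d^\gamma$ for some $\alpha,\gamma>0$.

### 2.1 Inner product kernels

**Assumption 2.** The kernel is $\Phi(x\cdot x')$, where $\Phi(t)=\sum_{j\ge0}a_jt^j$ does not depend on $d$. All $a_j$ are positive, $\sum_ja_j<\infty$, and $\log(a_{j+1}/a_j)=o(j)$ as $j\to\infty$.

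The RBF kernel, with $a_j=1/(e\,j!)$, is an example. Unlike [1], we need all coefficients to be positive, since infinitely many of them enter the answer.

Let $\mathcal Y_j$ be the space of spherical harmonics of degree $j$, identified with homogeneous harmonic polynomials. Let $N_j$ be its dimension, $\mathrm P_j$ the projection onto it, and $f_j=\mathrm P_jf$. The numbers $N_j$ increase with $j$, and $d^j/j!\le N_j\sim d^j/j!$. The reproducing kernel of $\mathcal Y_j$ is $N_jQ_j(x\cdot x')$, where $|Q_j|\le Q_j(1)=1$ on $[-1,1]$ and

$$(2j+d-1)\,tQ_j=(j+d-1)Q_{j+1}+jQ_{j-1}.$$

Thus the leading coefficient $\kappa_j$ of $Q_j$ satisfies $\kappa_j\le2^j$ and $\kappa_j\to1$. Moreover, $t^j$ is a convex combination of $Q_0,\dots,Q_j$ with weight $1/\kappa_j$ on $Q_j$, so $Q_j(t)\to t^j$. The eigenvalues of the kernel, defined by $\Phi=\sum_j\mu_jN_jQ_j$, therefore satisfy

$$\mu_jN_j\to a_j,\qquad\sum_j\mu_jN_j=\Phi(1),\qquad\mu_j\le\Phi(1)\min\{1,\ j!\,d^{-j}\}.\tag{1}$$

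We use three standard facts. In the first two, $h$ is a polynomial of degree at most $j$.

* **(F1)** For $p\ge2$, $\|h\|_p\le C_j\,p^{j/2}\|h\|$ (hypercontractivity [18]).
* **(F2)** On a great circle, $h$ is a trigonometric polynomial of degree at most $j$. By Bernstein's inequality, the spherical gradient of a real $h$ is at most $j\|h\|_\infty$, and its Hessian has operator norm at most $j^2\|h\|_\infty$. Hence $\|h\|_\infty\le2\max|h|$ over a fixed net of $e^{C_jd}$ points. If $h$ is homogeneous of degree $j$, then $|h(z)|\le(2|z|)^j\|h\|_\infty$ for complex $z=x+iy$, because $2^{-j}h(z)$ is a Fourier coefficient of $t\mapsto h(x\cos t+y\sin t)$.
* **(F3)** A centred $1$-Lipschitz function on $\mathbb S^d$, or on $SO(d+1)$ with the Frobenius metric, is sub-Gaussian with variance proxy $C/d$ [19].

### 2.2 Densities in the interpolation space

Fix $s,R>0$ and put $|f|_s^2=\sum_{j\ge1}\mu_j^{-s}\|f_j\|^2$. This is the squared $[\mathcal H]^s$ norm of $f-\int f$. Define

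$$\mathcal F=\Big\{f\in L^2:\ f\ge0,\ \int f=1,\ |f|_s^2\le R\Big\},\qquad\mathcal R_d=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2 .$$

The class $\mathcal F$ is convex. By (1), for every fixed $j\ge0$,

$$\mu_j^s\sim b_jd^{-js},\qquad\sup_{f\in\mathcal F}\sum_{i>j}\|f_i\|^2=O(d^{-(j+1)s}).\tag{2}$$

## 3 Main Results

Set

$$k=\Big\lceil\frac{\gamma}{s+1}\Big\rceil,\qquad\theta=\gamma-ks-(k-1)\in(-s,1],\qquad r=d^{-ks/2}.$$

The $k$-th plateau is $0<\theta<1$, and $nr^2\sim\alpha d^{k-1+\theta}$. For $v>0$ let

$$\mathcal D(v)=\mathbf 1\{k\ge2\}\frac{N_{k-1}}n+\Big(\frac1{vr^2}+\frac n{N_k}\Big)^{-1}.$$

On a plateau, $\mathcal D(v)\sim vd^{-ks}$. In this notation, Theorem 3.1 of [1] says that the regression risk with unit noise variance is asymptotic to $\mathcal D(Rb_k)+1/n$. The term $1/n$ pays for estimating the mean of $f$, which is known here.

With $w_m=b_{km}/m!$, define

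$$\mathcal V_k(J)=\sup\Big\{c_1^2:\ \psi(u)=1+\sum_{m\ge1}c_mu^m\ge0\text{ on }J,\quad\sum_{m\ge1}\frac{c_m^2}{w_m}\le R\Big\}.\tag{3}$$

We take $J=\mathbb R$ when $ks<1$, and $J=[-1,1]$ when $k=s=1$. In both cases $\sum_mw_mu^{2m}<\infty$ on $J$, so the series converges there. Finally, put

$$\theta_2=2s,\qquad\theta_k=\max\{0,\ 1-k(1-ks)\}\quad(k\ge3).$$

**Theorem 3.1.** *Suppose that Assumptions 1 and 2 hold.*

*(i) If $ks<1$, and either $k=1$ or $\theta>ks$, then $\mathcal R_d\sim\mathcal D(\mathcal V_k(\mathbb R))$.*

*(ii) If $k=s=1$, then $\mathcal R_d\sim\mathcal D(\mathcal V_1([-1,1]))$.*

*(iii) If $ks>1$, or if $k\ge2$ and $\theta<\theta_k$, then $\mathcal R_d\sim\mathcal D(Rb_k)$.*

*(iv) In the remaining case, $k\ge2$ and $\theta_k\le\theta\le ks\le1$, we have $\mathcal R_d\asymp d^{-ks}$.*

We do not determine the constant in (iv). That case is empty for $s>1/2$. For $1/3\le s\le1/2$ it consists of $\gamma=1+4s$, together with $\gamma=4$ when $s=1/3$.

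Section 4 connects (3) with the class $\mathcal F$. The upper bounds are proved in Section 5, and the lower bounds in Appendix C.

**Where the regression constant survives.** Proposition 4.1 shows that $\mathcal V_k(\mathbb R)<Rb_k$. Hence, for $k\ge2$, the constant of [1] is correct on the whole $k$-th plateau if and only if $ks\ge1$. On the first plateau it is correct if and only if $s>1$, or $s=1$ and $Ra_1\le1$. In particular, it can fail for a ball of the RKHS itself.

**A transition inside a plateau.** In [1], the rate and the constant are both unchanged along a plateau. Here, for $s<1/2$, the constant on the second plateau drops from $Rb_2$ to $\mathcal V_2(\mathbb R)$ at $\gamma=1+4s$. Quadratic perturbations built from projections of rank $o(d^{2s})$ need no repair, and this is the sample size at which they can be learned.

**Linear estimators.** Call $\hat f$ *linear* if $\hat f=n^{-1}\sum_iL_d(x_i,\cdot)$ for a square-integrable kernel $L_d$. Such estimators miss the transition.

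**Corollary 3.2.** *Under Assumptions 1 and 2, let $s<1/2$ and $1+4s<\gamma<2+2s$. The ratio of the linear minimax risk to $\mathcal R_d$ converges to $Rb_2/\mathcal V_2(\mathbb R)$. This limit exceeds $1$ and tends to infinity with $R$.*

## 4 Calculation of the constant

The results of this section are proved in Appendix A. We first describe the extremal problem.

**Proposition 4.1.** *Let $ks<1$ and $J=\mathbb R$, or let $k=s=1$ and $J=[-1,1]$.*

*(a) The supremum in (3) is attained, and $0<\mathcal V_k(J)\le Rb_k$. Equality holds exactly when $J=[-1,1]$ and $Ra_1\le1$.*

*(b) As $R\to\infty$, $\mathcal V_k(J)\sim(8Rb_{2k})^{1/2}$.*

*(c) The supremum is unchanged if $\psi$ must be a polynomial with $\inf_J\psi>0$ and $\sum c_m^2/w_m<R$.*

*(d) For the RBF kernel and $ks<1$, $\mathcal V_k(\mathbb R)$ is the unique solution $v>0$ of*

$$v+\max_{\tau>0}\frac{(\tau\sqrt v-1)_+^2}{e^{\tau^2}-1-\tau^2}=Re^{-s}.$$

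To extract a function $\psi$ from a density, we integrate the density against a positive function whose only harmonic degrees are $0,k,2k,\dots$. Positivity will come from the following lemma.

**Lemma 4.2.** *Let $d\ge3$ and $k\ge1$. If a complex polynomial $F$ of degree at most $k$ satisfies $\sup_{\mathbb S^{d-1}}|F|\le(d-2)/(4k^2)$, then $\int_{\mathbb S^{d-1}}e^F\ne0$.*

**Lemma 4.3.** *Let $d\ge3$, $g\in\mathcal Y_k$ and $\beta\in\mathbb R$. The series*

$$\nu_\beta=\sum_{m\ge0}\frac{\beta^m}{m!}\,\kappa_{km}\,\mathrm P_{km}(g^m)$$

*converges uniformly on $\mathbb S^d$. It is positive everywhere if $3^k|\beta|\,\|g\|_\infty\le(d-2)/(4k^2)$.*

These lemmas limit the size of a density in every direction whose supremum norm is not too large.

**Proposition 4.4.** *(a) Let $ks<1$ and $\varepsilon_d\to0$. Uniformly over $f\in\mathcal F$ and over $g\in\mathcal Y_k$ with $\|g\|=1$ and $\|g\|_\infty\le\varepsilon_d\,rd$,*

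$$\langle f,g\rangle^2\le(\mathcal V_k(\mathbb R)+o(1))\,r^2 .$$

*(b) If $k=1$ and $s\le1$, then $\sup_{f\in\mathcal F}\|f_1\|^2\le(\mathcal V_1(J)+o(1))\,r^2$.*

## 5 The matching upper bound

Let $v$ be the argument of $\mathcal D$ in the relevant part of Theorem 3.1, with $v=Rb_k$ in case (iv). The empirical harmonics

$$z_j(x)=\frac1n\sum_{i=1}^nN_jQ_j(x_i\cdot x)$$

satisfy $\mathbb Ez_j=f_j$ and $\mathbb E\|z_j-f_j\|^2\le N_j/n$. We use the estimator $1+\sum_{1\le j<k}z_j+\hat f_k$. The second term of $\mathcal D(v)$ has order $r^2$, so by (2) it suffices to construct $\hat f_k\in\mathcal Y_k$ with

$$\sup_{f\in\mathcal F}\mathbb E\|\hat f_k-f_k\|^2\le(1-\ell)^2vr^2+\ell^2\frac{N_k}n+o(r^2),\qquad\ell:=\frac{vr^2}{vr^2+N_k/n}.\tag{4}$$

In cases (iii) and (iv), and whenever $k=1$, we have $\|f_k\|^2\le(v+o(1))r^2$ by (2) or Proposition 4.4(b). Then $\hat f_k=\ell z_k$ satisfies (4).

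It remains to treat $k\ge2$ and $ks<\theta\le1$. Write $z=z_k$ and $\xi=z-\mathbb Ez$. The next lemma is proved in Appendix B.

**Lemma 5.1.** *If $k\ge2$, then $\mathbb P\big(\|\xi\|_\infty>C\sqrt{N_kd/n}\big)\le e^{-d}$ for all large $d$ and all $f\in\mathcal F$.*

Let $T=\sqrt{N_kd/n}\,\log^3d$, and let $\Pi$ be the $L^2$ projection onto the convex set $\mathcal K=\{g\in\mathcal Y_k:\|g\|_\infty\le T\}$. Define

$$S=z-\Pi z,\qquad\hat f_k=S+\ell\,\Pi z .$$

The estimator keeps the peaked part $S$ of the data and shrinks the rest. With $B=f_k-S=\Pi z-\xi$,

$$\hat f_k-f_k=\ell\xi-(1-\ell)B.\tag{5}$$

We work on the event $\|\xi\|_\infty\le T/\log d$. Its complement contributes an exponentially small amount, since $\|S\|$ and $\|\Pi z\|$ are at most $\|z\|\le\sqrt{N_k}$.

*The term $B$.* The projection satisfies $\langle\Pi z-g,S\rangle\ge0$ for all $g\in\mathcal K$. Taking $g=\xi$ gives $\langle B,S\rangle\ge0$. Therefore

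$$\|B\|^2\le\langle B,f\rangle,\qquad\|B\|_\infty\le2T .$$

Put $\varepsilon_d^2=T/(r^2d)\asymp d^{(ks-\theta)/2}\log^3d$, which tends to $0$. If $\|B\|\ge\varepsilon_dr$, the unit vector $g=B/\|B\|$ satisfies $\|g\|_\infty\le2\varepsilon_drd$ and $\|B\|\le\langle f,g\rangle$. By Proposition 4.4(a), we have $\|B\|^2\le(v+o(1))r^2$ in either case.

*The cross term.* Taking $g=\pm\xi\log d$ gives

$$|\langle\xi,S\rangle|\le\frac{\langle\Pi z,S\rangle}{\log d}\le\frac{\|z\|^2}{\log d}.$$

Since $\mathbb E\langle\xi,f_k\rangle=0$ and $\ell\,\mathbb E\|z\|^2=O(r^2)$, we obtain $\ell\,\mathbb E\langle\xi,B\rangle=o(r^2)$. Squaring (5) now proves (4), and with it all upper bounds in Theorem 3.1. ∎

## 6 The same bound for kernel regression

Nonnegativity has the same effect in the observation model of [1].

**Theorem 6.1.** *Under Assumptions 1 and 2, observe $y_i=f(x_i)+\epsilon_i$, where the $x_i$ are uniform, the $\epsilon_i$ are $\mathcal N(0,\sigma^2)$ with fixed $\sigma>0$, and all are independent. The minimax risk over $\mathcal F$ satisfies Theorem 3.1, with $n$ replaced by $n/\sigma^2$ in $\mathcal D$.*

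*Proof.* Appendix C proves the lower bounds in both models. For the upper bounds, multiply the $i$-th summand of $z_j$ by $y_i-1$. When $j=k$, first clip this weight to $[-\log d,\log d]$. Then $\mathbb E\|z_j-\mathbb Ez_j\|^2\le(\sigma^2+o(1))N_j/n$, and Lemma 5.1 holds with an extra factor $\log d$.

Only $z_k$ is biased. We have $\mathbb Ez_k=f_k-\mathrm P_k[\chi(f-1)]$, where $\chi(u)=u-\mathbb E\operatorname{clip}(u+\epsilon_1)$. The function $\chi$ is odd and $1$-Lipschitz, and $|\chi(u)|\le\mathbb P(|\epsilon_1|>\log d-1)$ for $|u|\le1$. Hence $|\chi(u)|\le|u|^{k+1}+o(r)$. With $h=f_1+\dots+f_k$, (F1) and (2) give

$$\|\chi(f-1)\|\le\|f-1-h\|+\|h\|_{2k+2}^{k+1}+o(r)=o(r).$$

Section 5 now applies with $\mathbb Ez_k$ in place of $f_k$, and with $n/\sigma^2$ in the definition of $\ell$. ∎

## 7 Discussion

In cases (i)–(iii), Theorems 3.1 and 6.1 give the exact amount by which nonnegativity improves the bound of [1]. In every case, nonnegativity leaves the plateau rate $d^{-ks}$ unchanged.

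The constant in case (iv) remains open. For $k\ge3$ and $\theta_k<\theta<ks$, our proofs place the lower and upper limits of $d^{ks}\mathcal R_d$ between $\mathcal V_k(\mathbb R)$ and $Rb_k$. We do not know whether intermediate values occur. Also, the projection $\Pi$ involves the supremum norm of a polynomial of degree $k$, and for $k\ge3$ we make no claim that it can be computed efficiently.

## Appendix A. Proof of results in Section 4

### A.1 Proof of Proposition 4.1

Work in the Hilbert space of real power series with squared norm $c_0^2+\sum_{m\ge1}c_m^2/w_m$. Evaluation at each point of $J$ is continuous. By reflection we may assume $c_1\ge0$.

(a) The feasible set is weakly compact, so the supremum is attained. The polynomial $(1+cu/2)^2$ is feasible when

$$c^2/b_k+c^4/(8b_{2k})\le R,\tag{6}$$

so $\mathcal V_k(J)>0$. Clearly $c_1^2\le Rb_k$, and equality forces $\psi=1+\sqrt{Rb_k}\,u$. This is nonnegative on $J$ exactly in the stated case.

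(b) The lower bound follows from (6). For a maximiser, $c_1\to\infty$. The inequality $\psi(-2/c_1)\ge0$ and Cauchy–Schwarz then give

$$1\le R\sum_{m\ge2}w_m(4/c_1^2)^m=(1+o(1))\,8Rb_{2k}/c_1^4 .$$

(c) On $[-1,1]$ the series converges uniformly, so we can truncate $(1-\delta)\psi+\delta$ and let $\delta\downarrow0$.

For $J=\mathbb R$, suppose a feasible $\psi$ lies outside the closure of the cone of nonnegative polynomials. Some continuous linear functional $\Lambda$ is then nonnegative on this cone and has $\Lambda\psi<0$. By Hamburger's theorem, $\Lambda(u^m)=\int u^m\,d\pi$ for a positive measure $\pi$ on $\mathbb R$.

Continuity gives $|\Lambda(u^m)|\le Cw_m^{-1/2}$. Bound each odd absolute moment by the geometric mean of its even neighbours. Assumption 2 then yields $\int|u|^m\,d\pi\le e^{o(m)}w_m^{-1/2}$. Since $|c_m|\le\sqrt{Rw_m}$, Fubini's theorem gives

$$\Lambda[\psi(\lambda\,\cdot)]=\int\psi(\lambda u)\,d\pi(u)\ge0\qquad(0<\lambda<1).$$

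Letting $\lambda\uparrow1$ is a contradiction. Thus $\psi$ is a limit of nonnegative polynomials $\psi_i$. The polynomials $(1-\delta)\psi_i/\psi_i(0)+\delta$ prove the claim.

(d) Here $w_m=e^{-s}/m!$. Put $M(\tau)=e^{\tau^2}-1-\tau^2$ and $c=c_1>0$. By Cauchy–Schwarz, $\psi(-\tau)\ge0$ implies

$$\sum_{m\ge2}m!\,c_m^2\ge(c\tau-1)_+^2/M(\tau).$$

Let $\tau$ maximise the right side. Equality holds for the convex function

$$\psi(u)=1+cu+\frac{c\tau-1}{M(\tau)}\,(e^{-\tau u}-1+\tau u).$$

It vanishes at $-\tau$. The stationarity condition $2c/(c\tau-1)=M'(\tau)/M(\tau)$ says that $\psi'(-\tau)=0$, so $\psi\ge0$. Thus $v=c^2$ is feasible exactly when the left side of the stated equation is at most $Re^{-s}$. That side increases continuously from $0$ to $\infty$. ∎

### A.2 Proof of Lemma 4.2

Suppose that $\int e^F=0$. On $\mathbb S^{d-1}$ consider the operator

$$\mathcal LA=\Delta A+\nabla F\cdot\nabla A=e^{-F}\operatorname{div}(e^F\nabla A).$$

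*Step 1: a nonconstant solution.* The operator $\mathcal L:H^2\to L^2$ is a compact perturbation of $\Delta$, so it is Fredholm of index $0$. The map $(A,c)\mapsto\mathcal LA-c$ on $H^2\times\mathbb C$ therefore has index $1$. Every function in its range integrates to zero against $e^F$, so it is not onto. Its kernel thus has dimension at least $2$, and some nonconstant $A$ solves $\mathcal LA=c$. After multiplication by a unit complex number, we may assume $\operatorname{Re}c=0$.

*Step 2: holomorphic extension.* Let $\mathrm P_{\ge j}$ project onto the degrees at least $j$, and put $t_j=\|\nabla\mathrm P_{\ge j}A\|$. The operator $\nabla F\cdot\nabla$ raises degrees by at most $k$. Hence, for $j>k$,

$$jt_j\le\|\Delta\mathrm P_{\ge j}A\|=\|\mathrm P_{\ge j}(\nabla F\cdot\nabla\mathrm P_{\ge j-k}A)\|\le\|\nabla F\|_\infty\,t_{j-k}.$$

The harmonic components $A_j$ thus decay faster than any exponential. The same holds in supremum norm, since at fixed $d$ the ratio $\|A_j\|_\infty/\|A_j\|$ grows at most polynomially in $j$. By (F2), $A=\sum_jA_j$ extends to an entire function on $\mathbb C^d$.

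Let $\mathcal Q=\{z\in\mathbb C^d:z\cdot z=1\}$, a connected complex manifold. Each of its points has the form

$$z=e_1\cosh\varrho+ie_2\sinh\varrho,\qquad\varrho=\varrho(z)=\operatorname{arsinh}|\operatorname{Im}z|,$$

with $e_1,e_2$ real and orthonormal. In ambient coordinates, $\mathcal L$ has polynomial coefficients. So $\mathcal LA=c$ persists on $\mathcal Q$, by analytic continuation along complexified great circles. Explicitly, let $z,v_1,\dots,v_{d-1}$ be orthonormal for the bilinear product, and put $\sigma_l(t)=z\cos t+v_l\sin t$. Then

$$c=\sum_{l=1}^{d-1}\big[(A\circ\sigma_l)''(0)+(F\circ\sigma_l)'(0)\,(A\circ\sigma_l)'(0)\big].\tag{7}$$

*Step 3: a maximum principle.* Let $z$ maximise $u=\operatorname{Re}A$ on the compact set $\{\varrho\le1/k\}\subset\mathcal Q$. Since $A$ is nonconstant, no interior point is a maximiser. Hence $\varrho(z)=1/k$, and $du=\lambda\,d\varrho$ at $z$ for some real $\lambda$.

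The curve $\sigma(w)=e_1\cos w+e_2\sin w$ satisfies $\sigma(i/k)=z$ and $\varrho(\sigma(w))=|\operatorname{Im}w|$. Hopf's lemma for the harmonic function $u\circ\sigma$ on the strip $|\operatorname{Im}w|<1/k$ gives $\lambda>0$.

Choose $v_1=\sigma'(i/k)$, and let $v_2,\dots,v_{d-1}$ be a real orthonormal basis of $\{e_1,e_2\}^\perp$. For real $t$, each $\sigma_l$ is tangent at $z$ to $\{\varrho=1/k\}$. The second-order condition for a constrained maximum gives

$$(u\circ\sigma_l)''(0)\le\lambda\,(\varrho\circ\sigma_l)''(0).$$

For $l\ge2$ and real $t$, we have $\sinh\varrho(\sigma_l(t))=\sinh(1/k)\cos t$ near $0$. Thus $(\varrho\circ\sigma_l)''(0)=-\tanh(1/k)$. Also, $d\varrho$ vanishes on both $v_l$ and $iv_l$, so $(A\circ\sigma_l)'(0)=0$.

For $l=1$, the function $\varrho$ is constant along $\sigma_1(t)=\sigma(t+i/k)$ for real $t$, and $|(A\circ\sigma_1)'(0)|=\lambda$. A trigonometric polynomial of degree $k$ exceeds its supremum on $\mathbb R$ by at most a factor $e^{k|\operatorname{Im}w|}$. With Bernstein's inequality, this gives $|(F\circ\sigma_1)'(0)|\le ek\|F\|_\infty$.

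Take real parts in (7) and use $\tanh(1/k)\ge\tanh(1)/k$:

$$0\le\lambda\big[ek\|F\|_\infty-(d-2)\tanh(1/k)\big]\le\frac{\lambda(d-2)}k\Big(\frac e4-\tanh1\Big)<0 .$$

This contradiction proves the lemma. ∎

### A.3 Proof of Lemma 4.3

Fix $x\in\mathbb S^d$, and let $y$ be uniform on the unit sphere of $x^\perp$. We use a form of Laplace's integral: every homogeneous polynomial $h$ of degree $j$ satisfies

$$\mathbb E_y\,h(x+iy)=\kappa_j\,\mathrm P_jh(x).$$

To verify it, note that both sides are unchanged when $h$ is averaged over the rotations fixing $x$. It is therefore enough to consider $h(z)=(z\cdot x)^{j-2l}(z\cdot z)^l$. Both sides equal $1$ if $l=0$, and $0$ otherwise.

By (F2), $|g(x+iy)|\le3^k\|g\|_\infty$. Summing the exponential series gives, with uniform convergence,

$$\nu_\beta(x)=\mathbb E_y\exp(\beta g(x+iy)).$$

By Lemma 4.2, this has no zero in the stated interval of $\beta$. It is real, continuous in $\beta$, and equal to $1$ at $\beta=0$. ∎

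### A.4 Proof of Proposition 4.4

**Lemma A.1.** *Let $g\in\mathcal Y_k$, $\|g\|=1$ and $L=\|g\|_\infty/d$. Then $\|g\|_{2m}^2\le2m(1+C_kL\sqrt m)^2$ for all integers $m\ge1$. If $L\to0$, then $\|\mathrm P_{km}(g^m)\|^2\le m!+o(1)$ for every fixed $m$.*

*Proof.* Put $H=|\nabla g|/\sqrt{k(k+d-1)}$. Integration by parts gives

$$\int g^{l+1}=l\int g^{l-1}H^2\qquad(l\ge1).\tag{8}$$

In particular, $\|H\|=1$. By (F2), $H$ is $C_kL\sqrt d$-Lipschitz. So (F3) gives $\|H-1\|_p\le C_kL\sqrt p$ for $p\ge2$. Hölder's inequality in (8) yields $\|g\|_{2m}^2\le2m\|H\|_{2m}^2$, which proves the first claim.

If $L\to0$, then (8) becomes $\int g^{l+1}=l\int g^{l-1}+o(1)$. All moments of $g$ therefore converge to those of $\mathcal N(0,1)$. For the monic Hermite polynomial $\mathrm{He}_m$, we have $\mathrm P_{km}(g^m)=\mathrm P_{km}\mathrm{He}_m(g)$ and $\|\mathrm{He}_m(g)\|^2\to m!$. ∎

*Proof of (a).* Take any sequence of admissible pairs $(f,g)$, and define

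$$\psi_d(u)=\langle f,\nu_{u/r}\rangle=1+\sum_{m\ge1}c_{m,d}u^m,\qquad c_{m,d}=\frac{\kappa_{km}\langle f_{km},g^m\rangle}{r^m\,m!}.$$

For each fixed $u$, Lemma 4.3 gives $\psi_d(u)\ge0$ for large $d$. Write $\|f_j\|^2=\mu_j^sR_j$, so that $\sum_{j\ge1}R_j\le R$. By Lemma A.1 and (2), for each fixed $m$,

$$c_{m,d}^2\le(1+o(1))\,w_mR_{km}.\tag{9}$$

For the tail, combine the first bound of Lemma A.1 with $L\le\varepsilon_dr$ and both bounds on $\mu_{km}$ in (1). With $C$ independent of $m$ and $d$,

$$c_{m,d}^2\le\frac{C^m\mu_{km}^s\,(m^m+L^{2m}m^{2m})}{r^{2m}(m!)^2}\le C^m\big((m!)^{ks-1}+\varepsilon_d^{2m}\big).$$

Since $ks<1$, every subsequence has a further subsequence along which $\psi_d$ converges locally uniformly on $\mathbb C$. The limit is nonnegative on $\mathbb R$, and by (9) it is feasible in (3). As $c_{1,d}=\kappa_k\langle f,g\rangle/r$ and $\kappa_k\to1$, the claim follows.

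*Proof of (b).* Every unit vector of $\mathcal Y_1$ has supremum norm $\sqrt{d+1}$. For $s<1$ this is $o(rd)$, and (a) applies.

For $s=1$, choose $x_0$ with $f_1(x_0)=\sqrt{d+1}\,\|f_1\|$. Averaging $f$ over the rotations fixing $x_0$ gives

$$1+\sum_{j\ge1}f_j(x_0)Q_j(u)\ge0\quad\text{on }[-1,1].$$

Since $f_j(x_0)^2\le N_j\|f_j\|^2$, we also have $\sum_{j\ge1}f_j(x_0)^2/(\mu_jN_j)\le R$. By (1), $(\mu_jN_j)_j$ converges to $(a_j)_j$ in $\ell^1$. Cauchy–Schwarz then shows that the tails of the displayed series are uniformly small. As $Q_j(u)\to u^j$ and $w_j=a_j$, every subsequential limit of the coefficients is feasible in (3) with $J=[-1,1]$. ∎

## Appendix B. Proof of Lemma 5.1

Fix $x$ and put $W_i=\sqrt{N_k}\,Q_k(x_i\cdot x)$. Then $|W_i|\le\sqrt{N_k}$. By Cauchy–Schwarz, (F1) and $\|f\|\le C$, we have $\mathbb E|W_1|^p\le(Cp)^{kp/2}$. Hence $\mathbb E\exp(c_0|W_1|^{2/k})\le C$ for some $c_0>0$.

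Let $\lambda=\sqrt{d/n}$. Since $\gamma>k-1$, we have $\lambda N_k^{1/2-1/k}\to0$. Thus $\lambda|W_1|\le\frac{c_0}2|W_1|^{2/k}$ for large $d$, and

$$\mathbb Ee^{\pm\lambda W_1}\le1\pm\lambda\mathbb EW_1+\lambda^2\,\mathbb E\big[W_1^2e^{\lambda|W_1|}\big]\le\exp(\pm\lambda\mathbb EW_1+C\lambda^2).$$

Chernoff's bound gives

$$\mathbb P\Big(\Big|\sum_i(W_i-\mathbb EW_i)\Big|>M\sqrt{nd}\Big)\le2e^{(C-M)d}.$$

Since $\xi(x)=n^{-1}\sqrt{N_k}\sum_i(W_i-\mathbb EW_i)$, a union bound over the net in (F2), with $M$ large, finishes the proof. Only upper bounds on $|W_i|$ were used. The argument therefore allows each $W_i$ to be multiplied by a function of the $i$-th observation bounded by $1$, as Section 6 requires. ∎

## Appendix C. Proof of the lower bounds

We treat the density model and indicate in brackets the two changes needed for regression.

### C.1 Two bounds on Bayes risks

A *Gaussian harmonic* of degree $j\ge1$ is a random $G\in\mathcal Y_j$ whose orthonormal coordinates are independent $\mathcal N(0,1/N_j)$. Each $G(x)$ is standard normal. By (F2), $\|G\|_\infty\le C_j\sqrt d$ with probability tending to one.

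A *profile* is a function $\psi\in C^2(\mathbb R)$ with $\inf\psi>0$, $\psi(0)=1$, $c:=\psi'(0)>0$, and $\psi''$ of at most polynomial growth. For $t\to0$, put

$$q_t=\psi(tG)/Z,\qquad Z=\int\psi(tG).$$

Taylor's formula and $Z\ge\inf\psi$ give

$$\mathbb E(Z-1)^2=O(t^4),\qquad\mathbb E\|q_t-1-ctG\|^2=O(t^4).\tag{10}$$

**Lemma C.1.** *Fix a profile and $\delta\in(0,1]$. Suppose that $t\to0$ and $nt^2=O(N_j)$. Condition $G$ on an event of probability $1-o(1)$, and let $f=(1-\delta)\phi+\delta q_t$. Uniformly over $\phi\in\mathcal F$ and over estimators,*

$$\mathbb E\|\hat f_j-f_j\|^2\ge(1-o(1))\big((\delta ct)^{-2}+n/N_j\big)^{-1}.$$

*Proof.* First omit the conditioning, and use $\vartheta=\delta ctG$ as the parameter. Let $Y(x)$ be the vector of an orthonormal basis of $\mathcal Y_j$, so that $|Y(x)|^2=N_j$. Then

$$\nabla_\vartheta f(x)=\frac1{cZ}\Big[\psi'(tG(x))\,Y(x)-q_t(x)\int\psi'(tG)\,Y\Big].$$

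The last integral has length at most $\|\psi'(tG)\|$, by Bessel's inequality. For uniform $x$, it follows that $|\nabla_\vartheta f(x)|^2/N_j\to1$ in probability, with bounded moments of every order. The same holds for $1/f(x)$, by (2), (10) and $1/f\le Z/(\delta\inf\psi)$.

The expected trace of the Fisher information of one observation is therefore $\mathbb E\int|\nabla_\vartheta f|^2/f\sim N_j$. [In regression it is $\sigma^{-2}\,\mathbb E\int|\nabla_\vartheta f|^2\sim N_j/\sigma^2$.] Apply the van Trees inequality to each coordinate and use Jensen's inequality. Every estimator $\hat\vartheta$ satisfies

$$\mathbb E\|\hat\vartheta-\vartheta\|^2\ge\frac{N_j^2}{(1+o(1))\,nN_j+N_j^2(\delta ct)^{-2}}\asymp t^2 .$$

Take $\hat\vartheta$ to be the projection of $\hat f_j-(1-\delta)\phi_j$ onto the ball of radius $2\delta ct$. When $\|G\|\le2$,

$$\|\hat\vartheta-\vartheta\|\le\|\hat f_j-f_j\|+\|q_t-1-ctG\|.$$

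Any event of probability $o(1)$ contributes $o(t^2)$ to $\mathbb E\|\hat\vartheta-\vartheta\|^2$. With (10), this proves the bound for the conditioned prior. ∎

Call $v>0$ *hidden* if there are random pairs $(\phi,\zeta)\in\mathcal F\times\mathcal Y_k$ and numbers $\omega=o(\min\{r^2,1/n\})$ such that

$$\mathbb E\|\phi-1\|^2=O(r^2),\qquad\mathbb E\|\phi_k-\zeta\|^2=o(r^2),\qquad\mathbb E\|\zeta\|^2\sim vr^2,$$

$$\mathbb Ee^{\langle\zeta,h\rangle}\le2e^{\omega\|h\|^2}\quad\text{for all }h\in\mathcal Y_k .$$

**Lemma C.2.** *Let $v$ be hidden and fix $\delta\in[0,1)$. Let $q$ be an independent random density with $\mathbb E\|q-1\|^2=O(r^2)$, and put $f=(1-\delta)\phi+\delta q$. Then every estimator satisfies*

$$\mathbb E\|\hat f_k-f_k\|^2\ge(1-\delta)^2(v-o(1))\,r^2 .$$

*Proof.* Put $h=(\hat f_k-\delta q_k)/(1-\delta)$. We may assume $\mathbb E\|h\|^2<\infty$. Consider the reference law under which $(\phi,\zeta,q)$ has the same distribution, but the data are generated independently from $f\equiv1$. The true law has relative entropy at most $n\,\mathbb E\|f-1\|^2=O(nr^2)$ with respect to it. [In regression there is an additional factor $1/(2\sigma^2)$.]

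Under the reference law, $h$ is independent of $\zeta$. So $\exp\big((2\langle\zeta,h\rangle-\|h\|^2)/(4\omega)\big)$ has mean at most $2$. The Donsker–Varadhan inequality gives, under the true law,

$$\mathbb E\|\zeta\|^2-\mathbb E\|h-\zeta\|^2\le4\omega\big(\log2+O(nr^2)\big)=o(r^2).$$

The claim follows from $\hat f_k-f_k=(1-\delta)(h-\phi_k)$. ∎

### C.2 Three priors

**Prior 1: a function of a Gaussian harmonic.** Let $G$ have degree $j$, let $t\le d^{-js/2}$, and let $\psi=1+\sum_mc_mu^m$ be a polynomial. Then

$$|\psi(tG)|_s^2\le\sum_m\frac{m!\,c_m^2}{b_{jm}}\,(t^2d^{js})^m+o_{\mathbb P}(1).\tag{11}$$

Indeed, the part of $t^mG^m$ of degree below $jm$ has seminorm $O_{\mathbb P}(t^md^{(jm-1)s/2})=o_{\mathbb P}(1)$. For the top part, $\|\mathrm P_{jm}G^m\|^2\le\int\mathrm{He}_m(G)^2$. This integral has mean $m!$. Its variance tends to zero, because the correlation $Q_j(x\cdot x')$ tends to zero in probability for independent uniform points. Now (2) gives (11).

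Take $j=k$ and $t=r$. By (10) and (11), each of the following profiles gives $q_r\in\mathcal F$ with probability tending to one.

* If $ks<1$, use a polynomial from Proposition 4.1(c). Then $c^2$ can be arbitrarily close to $\mathcal V_k(\mathbb R)$.
* If $k=s=1$, use such a polynomial on a neighbourhood of $[-1,1]$ and extend it to a profile. The extension is immaterial, since $\|rG\|_\infty\to1$ in probability. Then $c^2$ can approach $\mathcal V_1([-1,1])$.
* If $ks>1$, use a profile equal to $1+cu$ near $0$, with any $c^2<Rb_k$. Here $\|rG\|_\infty\to0$ in probability.
* For any $k$ and $s$, use $1+cu+c^2u^2$ with $c$ small.

Suppose $\theta<1$. Condition on $q_r\in\mathcal F$, and take $\phi=q_r$, $\zeta=crG$ and $\omega=c^2r^2/(2N_k)$. Since $n\omega\asymp d^{\theta-1}\to0$, the value $c^2$ is hidden.

The other two priors use a subspace $E\subset\mathbb R^{d+1}$ of dimension $m=o(d)$, with projection $P_E$. Put $U(x)=(d+1)|P_Ex|^2/m$. Then $U\ge0$, $U-1\in\mathcal Y_2$, and

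$$\|U-1\|^2=\frac{2(d+1-m)}{m(d+3)}\sim\frac2m .$$

**Prior 2: a quadratic form of low rank.** Let $k=2$ and $0\le\theta<2s\le1$. Take $m=\lfloor d^b\rfloor$ with $\theta<b<2s$, and choose $E$ uniformly at random. For $0<c^2<Rb_2$, set

$$\zeta=cr\,\frac{U-1}{\|U-1\|},\qquad\phi=1+\zeta .$$

With $c>0$ we have $\phi\ge1-O(r\sqrt m)$ and $r\sqrt m\to0$. So $\phi\in\mathcal F$ for large $d$.

Write $h\in\mathcal Y_2$ as $x^\top Hx$ with $H$ symmetric and traceless. The $L^2$ inner product on $\mathcal Y_2$ is a multiple of the Frobenius product, so

$$\langle\zeta,h\rangle=\frac{cr\,\|h\|\operatorname{tr}(HP_E)}{\|H\|_F\sqrt{m(1-m/(d+1))}}.$$

As a function of the rotation defining $E$, the trace is centred and $2\|H\|_F$-Lipschitz. By (F3) we may take $\omega=Cr^2/(md)$. Then $n\omega\asymp d^{\theta-b}\to0$, and $c^2$ is hidden.

**Prior 3: a harmonic in few variables.** Let $k\ge3$, $ks\le1$ and $0\le\theta<\theta_k$. We can choose

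$$\max\{2s,\ (k-1+\theta)/k\}<b<ks .$$

Fix $E$ of dimension $m=\lfloor d^b\rfloor$. Let $\tilde G$ be a Gaussian harmonic of degree $k$ on the unit sphere of $E$, and put

$$G(x)=\Big(\int U^k\Big)^{-1/2}U(x)^{k/2}\,\tilde G\Big(\frac{P_Ex}{|P_Ex|}\Big).$$

This is a constant multiple of the homogeneous extension of $\tilde G$, evaluated at $P_Ex$. It is an isotropic Gaussian element of a subspace of $\mathcal Y_k$ of dimension $\asymp m^k$, and $\mathbb E\|G\|^2=1$. With probability tending to one, $|G|\le C\sqrt m\,U^{k/2}$ everywhere.

Let $c>0$ satisfy $c^2<Rb_k$. Put $\eta=Ccr\sqrt m$, which tends to $0$, and set

$$\zeta=crG,\qquad\phi=1+\zeta+\eta\Big(U^k-\int U^k\Big).$$

Expand $U^k$ in powers of $U-1$. The polynomial $(U-1)^l$ has degree at most $2l$ and, by (F1), norm $O(m^{-l/2})$. Since $b>2s$, it follows that $|U^k|_s=O(1)$. The correction term in $\phi$ therefore has seminorm $o(1)$ and $L^2$ norm $O(\eta/\sqrt m)=O(r)$. Its component of degree $k\ge3$ comes from $l\ge2$, so it has norm $O(\eta/m)=o(r)$.

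On the event above,

$$\phi\ge1+\eta\,(U^k-U^{k/2})-\eta\int U^k\ge1-O(\eta)>0 .$$

Thus $\phi\in\mathcal F$ with probability tending to one, and we condition on this event. We may take $\omega=Cr^2/m^k$. Then $n\omega\asymp d^{k-1+\theta-bk}\to0$, and $c^2$ is hidden.

### C.3 Final result

Let $v^\star$ be the argument of $\mathcal D$ in cases (i)–(iii), and a sufficiently small positive number in case (iv).

*The case $\theta=1$.* Apply Lemma C.1 to Prior 1 with $\delta=1$, and let $c^2\uparrow v^\star$. The first term of $\mathcal D$ is negligible. Case (iii) occurs here only when $ks>1$, so Prior 1 suffices.

*The case $0<\theta<1$, or $k=1$ and $\theta\le0$.* Here $\mathcal D(v^\star)\sim v^\star r^2$. Section C.2 provides hidden values arbitrarily close to $v^\star$. Apply Lemma C.2 with $\delta=0$.

*The case $k\ge2$ and $\theta\le0$.* Fix $M>0$ and $\delta\in(0,1)$. Construct $q_t$ from a Gaussian harmonic of degree $k-1$, the profile $1+u+u^2$, and $t^2=MN_{k-1}/n$. Since $t^2d^{(k-1)s}\asymp d^{-s-\theta}\to0$, (11) shows that $q_t\in\mathcal F$ with probability tending to one. Condition on this event, and let $f=(1-\delta)\phi+\delta q_t$ with an independent $\phi\in\mathcal F$. Lemma C.1 gives

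$$\mathbb E\|\hat f_{k-1}-f_{k-1}\|^2\ge(1-o(1))\,\frac{\delta^2M}{1+\delta^2M}\,\frac{N_{k-1}}n .$$

If $\theta<0$, take $\phi=1$, and note that $\mathcal D(v^\star)\sim N_{k-1}/n$. If $\theta=0$, then $t\asymp r$. Choose $\phi$ from a hidden value $v$ close to $v^\star$. Lemma C.2 then adds $(1-\delta)^2(v-o(1))r^2$ from the orthogonal component of degree $k$.

Letting $M\to\infty$, then $\delta\to0$ and $v\to v^\star$, completes the proofs of Theorems 3.1 and 6.1. ∎

### C.4 Proof of Corollary 3.2

Here $k=2$ and $2s<\theta<1$. By (2), the linear estimator $1+z_1$ has maximal risk at most $(Rb_2+o(1))r^2$.

For the converse, use the density $\phi=1+\zeta$ of Prior 2 with $m=1$. It belongs to $\mathcal F$ for every $c^2<Rb_2$ and all large $d$. By Schur's lemma, the orthonormal coordinates $\zeta_a$ of $\zeta$ are centred and uncorrelated, with variance $\tau=c^2r^2/N_2$.

A linear estimator of $\zeta_a$ has the form $n^{-1}\sum_ih(x_i)$. Let $h_a$ be the corresponding coordinate of $h$. Since $\mathbb E\phi=1$, the Bayes risk is

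$$\mathbb E(\langle h,\phi\rangle-\zeta_a)^2+\frac{\|h\|^2-\mathbb E\langle h,\phi\rangle^2}n\ \ge\ \tau(1-h_a)^2+\frac{1-\tau}n\,h_a^2\ \ge\ \Big(\frac1\tau+\frac n{1-\tau}\Big)^{-1}.$$

As $n\tau\to0$, the sum over $a$ is at least $(c^2-o(1))r^2$. The linear minimax risk is therefore asymptotic to $Rb_2r^2$. Theorem 3.1(i) and Proposition 4.1(a),(b) finish the proof. ∎
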